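\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fam}{\mathcal{C}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\mix}{\mathrm{mix}}

\title{Exact Approximation Orders of Probabilistic Regression Trees\\ and Their Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic regression trees convolve a regression tree with the density of a noise on the inputs, and are known to be consistent when their leaves shrink. In this paper, we determine their exact approximation order on $H^s([0,1]^p)$ when the noise has independent coordinates whose characteristic function is the reciprocal of a polynomial of degree $\beta$, as for the Laplace law ($\beta=2$). We prove that the best tree with $K$ leaves has error of order $K^{-\min(s,\,p\beta+1)/p}$, and that the worst tree with leaves of diameter $h$ has error of order $h^{(\beta+1)\min(1,\,s/(p\beta+1))}$. The worst partitions are small perturbations of a regular grid. On them, smoothing can make a tree, and even an arbitrarily large ensemble, polynomially less accurate than one standard regression tree.
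\end{abstract}

\section{Introduction}

A regression tree \cite{cart} predicts a constant on each cell of a partition into rectangles. In dimension $p$, a tree with $K$ leaves therefore cannot approximate even a linear function to better than $K^{-1/p}$ \cite{tan}, so it gains nothing from smoothness beyond one derivative.

Several smoothed trees have been designed to remove this limit. Soft trees \cite{irsoy,linero} put a gating function at each node. Probabilistic regression (PR) trees \cite{pr20} keep the partition and replace the indicator of each leaf with the probability that a noisy copy of the input falls in it. Liu et al.\ \cite{liu} apply the same convolution to a fitted forest, and obtain the Laplace law as the limit law of the cut point of a stump. Alkhoury et al.\ \cite{pr24} study the bagging, boosting and Bayesian ensembles of PR trees, called PR-RF, PR-GBT and P-BART.

On the theoretical side, the consistency theorems of \cite{pr20,pr24} for trees and forests concern regression functions in $H^s$, $1<s<2$. They restrict the partition only through its number of leaves and their diameter, and give no rate. The quantitative approximation result is \cite[Proposition~5]{pr24}, which uses $\varepsilon^{-p-p/r}$ leaves for accuracy $\varepsilon$, where $r$ is a tail exponent of the noise. This is no better than a standard tree. Approximation theory covers some neighbouring cases. On a regular grid, the PR trees considered below are tensor-product splines, whose order is classical \cite{schumaker}. For shifts of the fundamental solution of an elliptic operator, the error is controlled by the local density of the centres \cite{devore}. For product kernels, sparse grids \cite{bungartz,knapek} give high orders \cite{kempf,ghm}. These last results use point centres or overlapping rectangles, whereas the leaves of a tree are disjoint and need not form a grid.

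In this paper, we find out how far the guarantees of \cite{pr24} can be improved. Table~\ref{tab} gives the answer for a noise of order $\beta$ (Assumption~\ref{ass}). Its two main entries are, to our knowledge, new.
\begin{itemize}
\item \emph{A small diameter guarantees less for a PR tree than one would expect} (Theorem~\ref{thm:worst}). Moving the cuts of a grid along one coordinate, by an arbitrarily small fixed fraction of the step, lowers the order to $s(\beta+1)/(p\beta+1)$ for $s\le p\beta+1$. No partition of that diameter is worse. For Laplace noise, $p\ge3$ and every $s\in(1,2)$, this order is below that of the standard tree on the same partition.
\item \emph{One well-chosen tree exploits exactly $p\beta+1$ derivatives} (Theorem~\ref{thm:best}), against $\beta+1$ for a grid. The bounds match with no logarithmic factor. For a given total number of leaves, ensembles improve on the order of a single tree if and only if $s>p\beta+1$ (Theorem~\ref{thm:ens}).
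\end{itemize}

\begin{table}[ht]\centering
\caption{The exponent $t$ for which the $L^2$ error over the unit ball of $H^s$ is of order $K^{-t/p}$. In the first three rows, leaves have diameter $O(K^{-1/p})$. In the last row, a factor $K^{o(1)}$ is left open when $s\ge p\beta+p$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Model with $K$ leaves & Order $t$ & Laplace noise, $p=10$\\
\midrule
Standard tree & $\min(s,1)$ & $\min(s,1)$\\
PR tree, worst partition & $(\beta+1)\min(1,s/(p\beta+1))$ & $\min(s/7,3)$\\
PR tree, regular grid & $\min(s,\beta+1)$ & $\min(s,3)$\\
PR tree, best partition & $\min(s,p\beta+1)$ & $\min(s,21)$\\
Best PR ensemble & $\min(s,p\beta+p)$ & $\min(s,30)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:tree} treats a single tree, including the case of Gaussian noise, and Section~\ref{sec:ens} treats ensembles. Section~\ref{sec:stat} derives rates for the least squares estimator, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

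Throughout, $p\ge2$. The positive constants $c,C,h_0$ may change from line to line. They depend on the fixed parameters of the problem, but never on $h$, $K$, $n$ or the partition.

\section{Probabilistic regression (PR) trees}\label{sec:model}

\subsection{Model}
Let $Q=[0,1]^p$. A \emph{tree partition} $\T$ is a finite partition of $\R^p$ into rectangles with non-empty interior, its \emph{leaves}, obtained by recursive axis-parallel splits. Given a density $\phi$ on $\R$ and fixed scales $\bs\in(0,\infty)^p$, put
\[
\phi_{\bs}(\bt)=\prod_{j=1}^p\frac1{\sigma_j}\phi\Big(\frac{t_j}{\sigma_j}\Big),\qquad
\Psi(\bx;R)=\int_R\phi_{\bs}(\bt-\bx)\,d\bt .
\]
For a finite family $\Fam$ of rectangles, let $V(\Fam)$ be the space of functions $\sum_{R\in\Fam}\gamma_R\Psi(\cdot;R)$ with arbitrary real weights. A PR tree on $\T$ is an element of $V(\T)$. The prediction of PR-RF, PR-GBT or P-BART lies in $V(\Fam)$, where $\Fam$ collects the leaves of all the trees involved.

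Except in Section~\ref{sec:gauss}, we make the following assumption.
\begin{assumption}\label{ass}
There is a real polynomial $D$ of degree $\beta\ge1$ such that $\int e^{i\xi t}\phi(t)\,dt=1/D(i\xi)$ for all $\xi\in\R$.
\end{assumption}
These are the basic ordinary smooth laws of measurement error theory \cite{fan}. The Laplace law has $D(z)=1-z^2$, and the Gamma law of integer shape $\beta$ has $D(z)=(1-z)^\beta$. By partial fractions, $\phi$ is a decaying exponential polynomial on each half-line. Hence $\phi_{\bs}$ has exponential tails, bounded variation and a non-vanishing Fourier transform, and it satisfies \cite[Assumption~3]{pr24}.

We have $D(0)=1$ and $|D(i\xi)|\asymp(1+|\xi|)^\beta$. The operator $L=\prod_jD(\sigma_j\partial_j)$, with adjoint $L^*=\prod_jD(-\sigma_j\partial_j)$, undoes the smoothing. In the sense of distributions,
\begin{equation}\label{eq:L}
L^*\phi_{\bs}=\delta_0,\qquad L\Psi(\cdot;R)=\mathbf 1_R .
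\end{equation}

\subsection{Approximation error}
\paragraph{Notation} The space $H^s(Q)$ consists of the restrictions to $Q$ of functions in $H^s(\R^p)$, with the quotient norm. We write $\|\cdot\|_A$ for the norm of $L^2(A)$, and $\|\cdot\|$ when $A=\R^p$. For $S\subset\{1,\dots,p\}$, $\partial_S=\prod_{j\in S}\partial_j$. For $\bk\in\N^p$, where $0\in\N$, $|\bk|=\sum_jk_j$. We study
\[
\Err(f,\Fam)=\min_{F\in V(\Fam)}\|f-F\|_Q,\qquad
\Err_s(\Fam)=\sup_{\|f\|_{H^s(Q)}\le1}\Err(f,\Fam).
\]
Proposition~5 of \cite{pr24} is stated in the uniform norm but used in $L^2$. We work in $L^2$, since $H^s(Q)$ contains unbounded functions when $s\le p/2$.

As in \cite[Assumption~4]{pr24}, diameters are measured inside a cube $\Omega=[-M,M]^p$. We fix $M>1$ and call $\max_{R\in\T}\operatorname{diam}(R\cap\Omega)$ the \emph{mesh} of $\T$. Finally, set
\[
s_*=p\beta+1,\qquad a=(\beta+1)\min(1,s/s_*),\qquad \ell(\bx)=x_1+\dots+x_p .
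\]

\section{Approximation order of a single PR tree}\label{sec:tree}

\subsection{Partitions with small diameter}
Let $\mathcal G_h$ be the grid that cuts each coordinate at the multiples of $h$ in $[-M,M]$. The next two propositions are proved in Appendix~\ref{app:worst}.

\begin{proposition}\label{prop:mesh}
Let $s>0$ and $h\le h_0$. Every tree partition of mesh at most $h$ satisfies $\Err_s(\T)\le Ch^a$. Moreover, $\Err_s(\mathcal G_h)\asymp h^{\min(s,\beta+1)}$.
\end{proposition}

The statement on $\mathcal G_h$ is the classical order of splines. The general bound is much weaker, for the following reason. Convolution with a product density damps a wave of frequency $\lambda$ by $\lambda^{-\beta}$ along an axis, but by $\lambda^{-p\beta}$ along the diagonal. To produce $\cos(\lambda\ell)$, a tree thus needs weights of size $\lambda^{p\beta}$, and making them constant on leaves creates an error of size $h\lambda^{p\beta+1}$. The partition can send this error to the frequency $1/h$ on one axis, where it is damped only by $h^\beta$. The wave is then lost once $\lambda^{s_*}h^{\beta+1}$ reaches a constant.

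We realize this with a moir\'e pattern of cuts. A related loss of order through aliasing is known for rank-one lattices \cite{bkuv}. Define
\[
f_s(\bx)=\sum_{j\ge1}j^{-1}2^{-js}\cos(2^j\ell(\bx)).
\]
This periodic function belongs to $H^s(Q)$, and it is Lipschitz if $s>1$.

\begin{proposition}\label{prop:moire}
Let $0<s\le s_*$, $0<\eta\le1/4$ and $h\le h_0$. For each tree partition $\mathcal J$ of $\R^{p-1}$, one can define a tree partition $\mathcal M_h(\mathcal J)$ by cutting every set $\R\times J$, $J\in\mathcal J$, at one value of $x_1$ in each interval $[(m-\eta)h,(m+\eta)h]$, $m\in\mathbb Z$, $|m|\le M/h$, in such a way that every finite union $\Fam$ of these partitions satisfies
\[
\Err_s(\Fam)\ge ch^a,\qquad \Err(f_s,\Fam)\ge \frac{ch^a}{\log(1/h)} .
\]
The constants depend neither on $M$ nor on the number of partitions in $\Fam$.
\end{proposition}

We write $\mathcal M_h$ when $\mathcal J$ is the grid of step $h$. This partition has as many leaves as $\mathcal G_h$ and mesh at most $2\sqrt p\,h$. The sides of its bounded leaves lie between $(1-2\eta)h$ and $(1+2\eta)h$. Our first main result follows.

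\begin{theorem}\label{thm:worst}
Under Assumption~\ref{ass}, for every $s>0$ and $h\le h_0$,
\[
\sup\{\Err_s(\T):\ \T\text{ has mesh at most }h\}\asymp h^{(\beta+1)\min(1,\,s/(p\beta+1))}.
\]
\end{theorem}
\begin{proof}
The upper bound is in Proposition~\ref{prop:mesh}. For the lower bound, put $h'=h/(2\sqrt p)$ and use $\mathcal M_{h'}$ if $s\le s_*$, and $\mathcal G_{h'}$ otherwise.
\end{proof}

A standard tree of mesh $h$ has error $O(h)$ for $s\ge1$, while $a<1$ whenever $s<s_*/(\beta+1)$. The proof of \cite[Proposition~5]{pr24} passes from diameter $\varepsilon$ to error $O(\varepsilon)$. Theorem~\ref{thm:worst} shows that the diameter alone cannot justify this step. In $L^2$ the conclusion remains true for the regular partition chosen there, by Proposition~\ref{prop:mesh}.

\subsection{Optimal partitions}
We now let the partition be arbitrary, and start with the lower bounds. The two propositions of this subsection are proved in Appendix~\ref{app:best}.

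\begin{proposition}\label{prop:lower}
Let $K\ge1$ and $s>0$.
\begin{enumerate}
\item[(i)] Every tree partition with at most $K$ leaves satisfies $\Err(\ell,\T)\ge cK^{-s_*/p}$.
\item[(ii)] If all sides of all leaves are at least $h$, where $h\le1/2$, then $\Err(\ell,\T)\ge ch^{\beta+3/2}$.
\item[(iii)] There is $f$ in the unit ball of $H^s(Q)$ such that every family of at most $K$ rectangles satisfies $\Err(f,\Fam)\ge cK^{-s/p}$. Every such family also satisfies $\Err(x_1\cdots x_p,\Fam)\ge cK^{-\beta-1}$.
\end{enumerate}
In (i) and (ii), the constant is uniform over bounded sets of scales $\bs$.
\end{proposition}

Thus tuning $\bs$ over a bounded range, as is done in \cite{pr24}, does not remove the limit in (i). Since $s_*>\beta+3/2$, part (ii) shows that a tree reaching this limit must contain very thin leaves.

Algorithm~\ref{alg} places such leaves sparingly. The \emph{$\bk$-boxes} of a cube are the rectangles obtained by dividing its $j$th side into $\beta2^{k_j}$ equal parts, for each $j$. Given a level $m\ge0$, let
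\[
\theta=1+\frac1{2\beta},\qquad
\mathcal I(\bk)=\{\bi\in\{0,\dots,m\}^p:\ i_j=0\text{ whenever }k_j>0\}.
\]
As in a sparse grid, high resolution in some coordinates is paired with sparse sampling in the others. The difficulty for a single tree is that several shapes $\bk$ may be required in the same cube, and their costs then multiply. Giving each shape its own independent random shift keeps the expected cost per cube bounded.

\begin{algorithm}[ht]
\caption{Sparse refinement of a grid}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a level $m\ge0$.
\STATE Isolate $\Omega$ with $2p$ splits and divide it into equal cubes indexed by $\bz\in\{0,\dots,2^m-1\}^p$.
\FOR{$\bk\in\N^p$ with $|\bk|\le pm$}
\STATE Draw $\mathbf d(\bk)$ uniformly in $\{0,\dots,2^m-1\}^p$, independently of the other draws.
\STATE Mark the cube $\bz$ by $\bk$ if some $\bi\in\mathcal I(\bk)$ satisfies $|\bi|\ge\theta|\bk|$ and $z_j\equiv d_j(\bk)\pmod{2^{i_j}}$ for all $j$.
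\ENDFOR
\STATE Divide each cube $\bz$ into its $\mathbf r(\bz)$-boxes, where $r_j(\bz)=\max\{k_j:\bk\text{ marks }\bz\}$. (Every cube is marked by $\mathbf 0$.)
\STATE \textbf{Return:} the resulting tree partition $\T_m$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sparse}
The expected number of leaves of $\T_m$ is at most $C2^{mp}$. For every value of the shifts and every $s>0$, $\Err_s(\T_m)\le C2^{-m\min(s,s_*)}$.
\end{proposition}

This gives our second main result. In particular, choosing the splits with full knowledge of $f$ does not improve the order over a Sobolev ball.

\begin{theorem}\label{thm:best}
Under Assumption~\ref{ass}, for every $s>0$ and $K\ge1$,
\[
\sup_{\|f\|_{H^s(Q)}\le1}\ \inf_{|\T|\le K}\Err(f,\T)\ \asymp\ \inf_{|\T|\le K}\Err_s(\T)\ \asymp\ K^{-\min(s,\,p\beta+1)/p}.
\]
\end{theorem}
\begin{proof}
The first quantity is at most the second, and Proposition~\ref{prop:lower}(i) and (iii) bound it from below. For the upper bound, take the largest $m$ with $C2^{mp}\le K$, and shifts for which $|\T_m|$ is at most its expectation. If there is no such $m$, use $\Err_s\le1$.
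\end{proof}

\subsection{Gaussian noise}\label{sec:gauss}
The experiments of \cite{pr24} use Gaussian noise, for which the dependence on the partition disappears.

\begin{proposition}\label{prop:gauss}
Let $\phi$ be the standard normal density, $s>0$ and $h\le h_0$. Every tree partition of mesh at most $h$ satisfies $\Err_s(\T)\le Ch^s$.
\end{proposition}

With $O(h^{-p})$ leaves this is optimal, being the order of the Kolmogorov width of the Sobolev ball. The same order is known for Gaussian networks with specially placed centres \cite{mhaskar}. The proof, in Appendix~\ref{app:gauss}, uses a polynomial inequality of the kind introduced in \cite{madych}.

\section{Extension to ensemble methods}\label{sec:ens}
The leaves of different trees may overlap, so ensembles have access to ordinary sparse grids. The upper bound below follows the optimized sparse grid method of \cite{knapek}, and is proved in Appendix~\ref{app:ens}.

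\begin{theorem}\label{thm:ens}
Under Assumption~\ref{ass}, let $\Fam$ range over the ensembles with at most $K$ leaves in total. Both $\sup_{\|f\|_{H^s(Q)}\le1}\inf_\Fam\Err(f,\Fam)$ and $\inf_\Fam\Err_s(\Fam)$ are of order $K^{-s/p}$ if $0<s<p(\beta+1)$, and equal $K^{-\beta-1+o(1)}$ if $s\ge p(\beta+1)$.
\end{theorem}

Comparing with Theorem~\ref{thm:best}, the best ensemble has a better order than the best tree exactly when $s>p\beta+1$. On the other hand, aggregation does not repair the partitions of Proposition~\ref{prop:moire}. That lower bound holds for any number of trees, any weights, and any splits on $x_2,\dots,x_p$, whether random or chosen from the data.

\section{Bias-variance trade-off}\label{sec:stat}
Consider $n$ independent observations of $Y=f(\mathbf X)+\varepsilon$, where $\mathbf X$ is uniform on $Q$ and $\varepsilon\sim\mathcal N(0,\tilde\sigma^2)$ is independent of $\mathbf X$, with $\tilde\sigma>0$. Fix a partition $\T$ with $K$ leaves and let $\mathbf P=(\Psi(\mathbf X_i;R))_{i,R}$. The estimator $\hat f$ of \cite{pr24} has weights $\mathbf P^+\mathbf Y$, where $\mathbf P^+$ is the pseudo-inverse. Let $\|\cdot\|_n$ be the empirical norm.

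\begin{theorem}\label{thm:stat}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] If $\|f\|_{H^s(Q)}\le1$, $\Err_s(\T)\le CK^{-t/p}$ and $K\asymp n^{p/(2t+p)}$, then $\mathbb E\|\hat f-f\|_n^2\le Cn^{-2t/(2t+p)}$.
\item[(ii)] Let $s\le s_*$, $f=f_s$ and $\T=\mathcal M_h$. For every $h\le h_0$ such that $K\le cn$,
\[
\mathbb E\|\hat f-f\|_Q^2\ge c\,n^{-2a/(2a+p)}(\log n)^{-2}.
\]
\item[(iii)] If $s>1$ and $f=f_s$, the standard regression tree on $\mathcal M_h$ with $h=n^{-1/(p+2)}$, predicting zero on empty leaves, has squared $L^2(Q)$ risk at most $Cn^{-2/(p+2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The fitted values are an orthogonal projection of rank at most $K$. Given the design, the risk is thus at most $\|f-F\|_n^2+\tilde\sigma^2K/n$ for every $F\in V(\T)$. Take the best approximation $F$ of $f$ and average over the design.

(ii) Since $\hat f\in V(\mathcal M_h)$, Proposition~\ref{prop:moire} gives the claim when $h\ge n^{-1/(2a+p)}$. As $K\asymp h^{-p}$, it remains to bound the variance from below by $cK/n$.

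Equip $V=V(\T)|_Q$ with the norm of $L^2(Q)$. Write $\hat f=\mathsf S\mathbf Y$, and let $\mathsf X:V\to\R^n$ be evaluation at the design. The conditional variance is $\tilde\sigma^2\|\mathsf S\|_{\rm HS}^2$, in the Hilbert--Schmidt norm. We have $\operatorname{tr}(\mathsf{XS})=\operatorname{rank}\mathbf P$ and $\mathbb E\|\mathsf X\|_{\rm HS}^2=n\dim V\le nK$. By Cauchy--Schwarz,
\[
\mathbb E\|\mathsf S\|_{\rm HS}^2\ge(\mathbb E\operatorname{rank}\mathbf P)^2/(nK).
\]
There are $K'\ge cK$ leaves inside $Q$, each of volume at least $c/K$. Suppose that the first $i$ rows of $\mathbf P$ have rank less than $K'/2$. Fewer than $K'/2$ coordinates vanish identically on their null space, so it contains a vector $\boldsymbol\gamma$ with $\gamma_R\ne0$ on at least half of these leaves. The corresponding tree $F$ is analytic off finitely many hyperplanes and satisfies $LF=\gamma_R$ on $R$. Hence $F\ne0$ almost everywhere on those leaves, and row $i+1$ raises the rank with conditional probability at least $c$. The expected number of rows needed to reach rank $K'/2$ is therefore at most $CK$. For $n\ge2CK$, Markov's inequality gives $\mathbb E\operatorname{rank}\mathbf P\ge K'/4$, as required.

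(iii) This is the usual histogram bound \cite[Chapter~4]{gkkw}. Since $f_s$ is Lipschitz, non-empty leaves have squared bias $O(h^2)$. The variance and the empty leaves each contribute $O(K/n)$.
\end{proof}

Part (i) applies with $t=a$ to every partition of mesh $O(K^{-1/p})$. On the partitions of Theorem~\ref{thm:best}, it gives the classical optimal rate $n^{-2s/(2s+p)}$ \cite{stone} for all $s\le p\beta+1$. It is stated in the empirical norm. If $|f|\le B$ and $\hat f$ is clipped at $\pm B$, it also holds in $L^2(Q)$ with an extra factor $\log n$ \cite[Theorem~11.3]{gkkw}.

The example in (ii) satisfies Assumptions 1--4 of \cite{pr24} when $1<s<2$, $h\to0$ and $K(\log n)^9/n\to0$. Those assumptions therefore cannot yield an exponent better than $2a/(2a+p)$. For Laplace noise, $p=10$ and $s=7/5$, this exponent is $1/26$, while the standard tree attains $1/6$ on the same family of partitions.

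Regularization and aggregation cannot close this gap in general. For $n^{-1/p}\le h\le h_0$, Proposition~\ref{prop:moire} gives squared error at least $cn^{-2a/p}(\log n)^{-2}$ at $f_s$ for every ensemble built on partitions $\mathcal M_h(\mathcal J)$, however it is fitted. For Laplace noise and $p\ge4$, this is polynomially slower than (iii) for all $s\in(1,2)$, because $a<6/(2p+1)\le p/(p+2)$.

\section{Conclusion}\label{sec:concl}
With noise of finite order, the accuracy of a PR tree depends on how its cuts are aligned, and not only on the size of its leaves. We have identified both extremes, together with the smoothness at which ensembles begin to outperform a single tree.

Our partitions are constructed, and we do not claim that the greedy algorithm of \cite{pr20} produces either extreme. The upper bounds use cuts outside $Q$, as does \cite[Proposition~5]{pr24}, and the lower bounds use the fact that $L$ is local. Locating greedy partitions between the two extremes, and treating noise of fractional order, are natural next steps.

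\appendix

\section{Technical lemmas}

\subsection{Duality and smoothing}
Call $v\in L^1(\R^p)$ \emph{balanced} on $\Fam$ if $\int_Rv=0$ for every $R\in\Fam$. Put $\|v\|_\mix^2=\sum_{\nu\in\{0,\dots,\beta\}^p}\|\partial^\nu v\|^2$.

\begin{lemma}\label{lem:dual}
(a) If $v\in C_c^\infty((0,1)^p)$ is non-zero and balanced on $\Fam$, then $\Err(f,\Fam)\ge|\langle f,L^*v\rangle|/\|L^*v\|$ for all $f\in L^2(Q)$.

(b) If $f\in C_c^\infty(\R^p)$, there is $v$, balanced on $\Fam$, with $\|v\|_\mix\le C$ and $\Err(f,\Fam)=\langle Lf,v\rangle$.
\end{lemma}
\begin{proof}
(a) By \eqref{eq:L}, $L^*v$ is orthogonal to $V(\Fam)$, and it is supported in $Q$. Apply Cauchy--Schwarz.

(b) We may assume $\Err(f,\Fam)>0$. Let $u$ be the residual of the best approximation of $f$ on $Q$, normalized so that $\|u\|_Q=1$ and extended by zero. Put $v=\phi_{\bs}*u$. Then $\int_Rv=\langle\Psi(\cdot;R),u\rangle=0$ for $R\in\Fam$. Since $L^*v=u$, we have $\langle Lf,v\rangle=\langle f,u\rangle=\Err(f,\Fam)$. Plancherel's theorem bounds $\|v\|_\mix$.
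\end{proof}

Let $M_0=(M+1)/2$ and $\Omega_0=[-M_0,M_0]^p$. Given $f$ in the unit ball of $H^s(Q)$, fix an extension of norm at most $2$. For $\lambda\ge1$, truncate its Fourier transform to $\{|\xi|\le\lambda\}$, and multiply the resulting function by a fixed smooth cutoff equal to $1$ on $Q$ and supported in $\Omega_0$. This defines $f^\lambda\in C_c^\infty(\R^p)$, supported in $\Omega_0$. By Plancherel's theorem and Leibniz's rule, for each fixed integer $q\ge0$,
\begin{equation}\label{eq:smooth}
\|f-f^\lambda\|_Q\le C\lambda^{-s},\qquad
\|f^\lambda\|_{H^q}\le C\lambda^{(q-s)_+},\qquad
\|f^{2\lambda}-f^\lambda\|_{H^q}\le C\lambda^{q-s}.
\end{equation}
For the lower bounds, we fix $\chi\in C_c^\infty((0,1)^p)$ with $\chi\ge0$ and $\int\chi=1$.

\subsection{Decomposition of a function of mixed smoothness}
We use the cubes and the sets $\mathcal I(\bk)$ of Algorithm~\ref{alg}.

\begin{lemma}\label{lem:dec}
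Let $m\ge0$ and $h=2^{-m}$, and fix any shifts $\mathbf d(\bk)$, $\bk\in\N^p$. There are linear operators $T_{\bk,\bi}$, $\bi\in\mathcal I(\bk)$, with the following properties whenever $\|v\|_\mix<\infty$.
\begin{enumerate}
\item[(a)] $v=\sum_{\bk,\bi}T_{\bk,\bi}v$, with absolute convergence in $L^2(\Omega)$.
\item[(b)] $T_{\bk,\bi}v=0$ if $v$ has zero integral on the $\bk$-boxes of every cube $\bz$ such that $z_j\equiv d_j(\bk)\pmod{2^{i_j}}$ for all $j$.
\item[(c)] For smooth $g$ supported in $\Omega_0$ and $S\subset\{j:k_j>0\}$,
\[
|\langle g,T_{\bk,\bi}v\rangle|\le C\,h^{p\beta+|S|}\;2^{\beta|\bi|-\beta|\bk|-\sum_{j\in S}k_j}\;\|\partial_Sg\|\,\|v\|_\mix .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: local polynomials.} We first work on $I=[-M,M]$, and operator norms are taken from $H^\beta(I)$ to $L^2(I)$. For an interval $J\subset I$, let $\pi_Jv$ be the polynomial of degree less than $\beta$ with the same integrals as $v$ on the $\beta$ equal parts of $J$. It is well defined, because a polynomial whose $\beta$ integrals vanish has $\beta$ zeros. For the same reason $v-\pi_Jv$ has $\beta$ zeros in $J$. By Rolle's theorem, each of its derivatives of order less than $\beta$ vanishes somewhere in $J$. Hence, for every interval $J'$ with $J\subset J'\subset I$,
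\begin{equation}\label{eq:rolle}
\|v-\pi_Jv\|_{J'}\le|J'|^\beta\|v^{(\beta)}\|_{J'} .
\end{equation}

\textbf{Step 2: fine scales.} The intervals of level $l$ are the $2^l$ equal parts of $I$. Let $\Pi_lv$ equal $\pi_Jv$ on each interval $J$ of level $l$. For $k\ge1$, put $\Delta_k=\Pi_{m+k}-\Pi_{m+k-1}$. The function $\Delta_kv$ depends only on the integrals of $v$ over the $\beta2^k$ equal parts of the intervals of level $m$. It has zero integral on each interval of level $m+k-1$, so its primitive $\Gamma_kv(x)=\int_{-M}^x\Delta_kv$ vanishes at their endpoints. With \eqref{eq:rolle}, this gives
\[
\|\Delta_k\|\le C(h2^{-k})^\beta,\qquad\|\Gamma_k\|\le C(h2^{-k})^{\beta+1},\qquad \mathrm{Id}=\Pi_m+\sum_{k\ge1}\Delta_k .
\]

\textbf{Step 3: coarse scales.} Number the intervals of level $m$ by $z=0,\dots,2^m-1$ and fix a shift $d$. For $0\le i\le m$, each interval $J'$ of level $m-i$ contains exactly one interval $J$ of level $m$ with $z\equiv d\pmod{2^i}$. Let $\Xi_i^dv$ equal $\pi_Jv$ on the whole of $J'$. Put $\Xi^d_{m+1}=0$ and $\Lambda_i^d=\Xi_i^d-\Xi_{i+1}^d$. Then $\Lambda_i^dv$ depends only on the integrals of $v$ over the $\beta$ equal parts of the intervals with $z\equiv d\pmod{2^i}$. By \eqref{eq:rolle}, using $h2^m=1$ when $i=m$,
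\[
\|\Lambda_i^d\|\le C(h2^i)^\beta,\qquad\Pi_m=\sum_{i=0}^m\Lambda_i^d .
\]

\textbf{Step 4: tensor products.} Let $T_{\bk,\bi}$ act in the variable $x_j$ as $\Delta_{k_j}$ if $k_j>0$, and as $\Lambda^{d_j(\bk)}_{i_j}$ if $k_j=0$. Property (b) follows from Steps 2 and 3. The norm of $v$ in the Hilbert tensor product $H^\beta(I)^{\otimes p}$ is at most $\|v\|_\mix$, and the norm of a tensor product of operators is the product of their norms. For fixed $\bk$, summing over $\bi$ produces $\Pi_m$ in every variable with $k_j=0$, whatever the shift. Summing next over $\bk$ gives (a). For (c), integrate by parts in the variables of $S$, which replaces $\Delta_{k_j}$ by $\Gamma_{k_j}$, and multiply the norms.
\end{proof}

\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

\subsection{Proof of Proposition~\ref{prop:mesh}}
\textbf{Step 1: smooth functions.} We show that, for smooth $f$ supported in $\Omega_0$ and $\T$ of mesh at most $h$,
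\begin{equation}\label{eq:jackson}
\Err(f,\T)\le Ch^{\beta+1}\|f\|_{H^{p\beta+1}} .
\end{equation}
This step is a variant of the scattered zeros argument \cite{nww}, and it is also valid for $p=1$.

Take $v$ from Lemma~\ref{lem:dual}(b). Let $\Omega_i=[-M_0-ih,M_0+ih]^p$ for $i\le N=\lceil(M-M_0)/h\rceil-1$. These cubes lie in the interior of $\Omega$, so for $i<N$ a leaf that meets $\Omega_i$ is contained in $\Omega_{i+1}$. On cubes of side between $2$ and $2M$, we have the interpolation inequality $\|\nabla v\|_{L^2}\le C\|v\|_{L^2}^{1-1/\beta}\|v\|_{H^\beta}^{1/\beta}$. Applying Poincar\'e's inequality on each leaf, then this inequality and Young's inequality, we get
\[
\|v\|_{\Omega_i}\le h\|\nabla v\|_{\Omega_{i+1}}\le\tfrac12\|v\|_{\Omega_{i+1}}+Ch^\beta .
\]
By iteration, $\|v\|_{\Omega_1}\le C(2^{-N}+h^\beta)\le Ch^\beta$. Since $v$ is balanced, we may subtract from $Lf$ its mean on each leaf that meets $\Omega_0$. Poincar\'e's inequality then gives $\langle Lf,v\rangle\le h\|\nabla Lf\|\,\|v\|_{\Omega_1}$, which proves \eqref{eq:jackson}.

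\textbf{Step 2: general partitions.} By \eqref{eq:smooth} and \eqref{eq:jackson}, $\Err_s(\T)\le C(\lambda^{-s}+h^{\beta+1}\lambda^{(s_*-s)_+})$. The choice $\lambda=h^{-(\beta+1)/s_*}$ gives $Ch^a$.

\textbf{Step 3: the grid.} The space $V(\mathcal G_h)$ is a tensor product of univariate spaces. Let $P_j$ be the orthogonal projection of $L^2([0,1])$ onto the $j$th one, acting in $x_j$. Applying \eqref{eq:jackson} with $p=1$ on each line,
\[
\|f^\lambda-P_1\cdots P_pf^\lambda\|_Q\le\sum_j\|f^\lambda-P_jf^\lambda\|_Q\le Ch^{\beta+1}\|f^\lambda\|_{H^{\beta+1}} .
\]
Taking $\lambda=1/h$ gives the upper bound. The lower bound $ch^s$ follows from Proposition~\ref{prop:lower}(iii), whose proof is independent of this one. Finally, let $w=\chi\sin^2(\pi x_1/h)$. Then $\partial_1w$ is balanced on $\mathcal G_h$ and $\|L^*\partial_1w\|\le Ch^{-\beta-1}$. Since $\partial_1L\ell=1$, we have $|\langle\ell,L^*\partial_1w\rangle|=\int w\to1/2$. Lemma~\ref{lem:dual}(a) gives $\Err(\ell,\mathcal G_h)\ge ch^{\beta+1}$. \qed

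\subsection{Proof of Proposition~\ref{prop:moire}}
Let $\lambda$ be the power of two with $\lambda\le h^{-(\beta+1)/s_*}<2\lambda$, so that $\lambda\le1/h$. Put $b(\mu)=-i\mu\prod_jD(i\sigma_j\mu)$, and note that $|b(\mu)|\asymp\mu^{s_*}$ for $\mu\ge1$. With $\omega=\arg b(\lambda)$, define
\[
w(\bx)=\chi(\bx)\big[\sin(\pi x_1/h)+\sin(\pi\eta)\cos(\lambda\ell(\bx)+\omega)\big],\qquad v=\partial_1w,\qquad u=L^*v .
\]

\textbf{Step 1: the cuts.} On the hyperplanes $x_1=(m\pm\eta)h$, the first term in the bracket equals $\pm(-1)^m\sin(\pi\eta)$. So $w\ge0$ on one of them and $w\le0$ on the other. For any rectangle $J\subset\R^{p-1}$, the continuous function $W_J(t)=\int_Jw(t,\bx')\,d\bx'$ therefore has a zero in $[(m-\eta)h,(m+\eta)h]$. We cut $\R\times J$ at such a zero. The integral of $v$ over a leaf $(t,t')\times J$ is $W_J(t')-W_J(t)=0$. This includes infinite endpoints, as $w$ has compact support. Thus the same function $v$ is balanced on all the partitions $\mathcal M_h(\mathcal J)$.

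\textbf{Step 2: the norm of $u$.} The operator $L^*\partial_1$ has order $\beta+1$ in $x_1$ and total order $s_*$. The first term of $w$ oscillates only in $x_1$. Hence
\begin{equation}\label{eq:normu}
\|u\|\le C(h^{-\beta-1}+\lambda^{s_*})\le C\lambda^{s_*} .
\end{equation}

\textbf{Step 3: correlation with diagonal waves.} Let $\mu\ge2$ be a power of two. Integration by parts gives $\int e^{i\mu\ell}u=b(\mu)\int e^{i\mu\ell}w$. The last integral is a combination of the values of the Fourier transform of $\chi$ at
\[
(\mu\pm\lambda)(1,\dots,1)\qquad\text{and}\qquad(\mu\pm\pi/h,\mu,\dots,\mu).
\]
One of these vectors is zero if $\mu=\lambda$. All the others have length at least $c\max(\mu,\lambda)$. For the first pair, this holds because $\mu$ and $\lambda$ are powers of two. For the second pair, it holds because the second coordinate is $\mu$ and differs from the first by $\pi/h\ge\lambda$. Since the Fourier transform of $\chi$ decays faster than any power, taking real parts yields, uniformly in $\mu$,
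\begin{equation}\label{eq:corr}
\langle\cos(\mu\ell),u\rangle=\tfrac12\sin(\pi\eta)\,|b(\lambda)|\,\mathbf 1_{\{\mu=\lambda\}}+O(1/\lambda).
\end{equation}

\textbf{Step 4: conclusion.} By Lemma~\ref{lem:dual}(a), \eqref{eq:normu} and \eqref{eq:corr}, $\Err(\cos(\lambda\ell),\Fam)\ge c$. Since $\|\cos(\lambda\ell)\|_{H^s(Q)}\le C\lambda^s$, we get $\Err_s(\Fam)\ge c\lambda^{-s}\ge ch^a$. Summing \eqref{eq:corr} over the series of $f_s$ gives $\langle f_s,u\rangle\ge c\lambda^{s_*-s}/\log\lambda-C/\lambda$. As $s\le s_*$, the first term dominates for small $h$, and division by $\|u\|$ gives the second bound. \qed

\section{Proofs of Theorems~\ref{thm:best} and~\ref{thm:ens}}\label{app:best}

\subsection{Proof of Proposition~\ref{prop:lower}}
For a rectangle $B\subset Q$ with sides $\delta_1,\dots,\delta_p>0$, let $\chi_B$ be $\chi$ transported to $B$ by translation and coordinatewise dilation, so that $\int\chi_B=|B|$. Since $L^*$ has order $\beta$ in each variable and $\delta_j\le1$,
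\begin{equation}\label{eq:bump}
\|L^*\partial_S\chi_B\|\le C|B|^{1/2-\beta}\prod_{j\in S}\delta_j^{-1},
\end{equation}
uniformly for bounded $\bs$. Suppose that $F\in V(\T)$ and that $LF$ does not depend on $x_j$ in $B$. Then $\langle F,L^*\partial_j\chi_B\rangle=0$, while $\langle\ell,L^*\partial_j\chi_B\rangle=-|B|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:local}
\|\ell-F\|_B\ge c\,\delta_j|B|^{\beta+1/2} .
\end{equation}

(i) Apply \eqref{eq:local} to each $B=R\cap Q$ of positive volume, with $j$ the direction of its longest side. Then $\delta_j\ge|B|^{1/p}$, so $\|\ell-F\|_Q^2\ge c\sum_B|B|^{1+2s_*/p}$. There are at most $K$ terms and $\sum_B|B|=1$. By convexity, the sum is at least $K^{-2s_*/p}$.

(ii) If $Q$ lies in one leaf, apply \eqref{eq:local} to $Q$. Otherwise, some node whose cell contains $Q$ is split at $x_j=t$ with $0<t<1$. Let $B$ be a slab of $Q$ of width $h$ adjacent to this hyperplane. The leaves that touch the hyperplane from the side of $B$ extend at least $h$ from it, so they cross $B$ entirely. Thus $LF$ does not depend on $x_j$ in $B$, and \eqref{eq:local} applies with $\delta_j=|B|=h$.

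(iii) We use the classical fooling argument from numerical integration. Divide $Q$ into $N^p$ equal cubes $B$, where $2^{p+1}K\le N^p\le CK$, and put $v_B=\partial_1\cdots\partial_p\chi_B$. The integral of $v_B$ over a rectangle is a signed sum of the values of $\chi_B$ at its finite vertices. At least half of the cubes have no vertex of $\Fam$ in their interior. The sum $v$ of the corresponding functions $v_B$ is balanced on $\Fam$.

By \eqref{eq:bump}, $\|L^*v\|\le CN^{p(\beta+1)}$. Since $\partial_1\cdots\partial_pL(x_1\cdots x_p)=1$, we have $|\langle x_1\cdots x_p,L^*v\rangle|\ge1/2$. Lemma~\ref{lem:dual}(a) gives the bound $cK^{-\beta-1}$.

Now let $f=\sum_BL^*v_B$, summed over all the cubes. The terms are translates with disjoint supports, so Lemma~\ref{lem:dual}(a) gives $\Err(f,\Fam)\ge\|f\|/\sqrt2$. By Plancherel's theorem, $\|L^*v_B\|\ge c\|\partial_1^\beta\cdots\partial_p^\beta v_B\|$, whence $\|f\|\ge cN^{p(\beta+1)}$. Also $\|f\|_{H^q}\le CN^{q+p(\beta+1)}$ for integers $q$, and hence for $q=s$ by interpolation. Normalizing $f$ gives the bound $cN^{-s}$. \qed

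\subsection{Proof of Proposition~\ref{prop:sparse}}
Set $\mathbf d(\bk)=\mathbf 0$ for $|\bk|>pm$. For such $\bk$, no $\bi\in\mathcal I(\bk)$ satisfies $|\bi|\ge\theta|\bk|$.

\textbf{Step 1: number of leaves.} Fix a cube $\bz$. For $|\bk|\le pm$ and a given $\bi\in\mathcal I(\bk)$, the congruences hold with probability $2^{-|\bi|}$. So $\bk$ marks $\bz$ with probability at most
\[
\sum_{\bi\in\N^p,\ |\bi|\ge\theta|\bk|}2^{-|\bi|}\le C(1+|\bk|)^p\,2^{-\theta|\bk|}.
\]
These events are independent for different $\bk$, and $|\mathbf r(\bz)|$ is at most the sum of $|\bk|$ over the marks of $\bz$. Therefore
\[
\mathbb E\,2^{|\mathbf r(\bz)|}\le\prod_{\bk\in\N^p}\Big(1+C(1+|\bk|)^p\,2^{-(\theta-1)|\bk|}\Big).
\]
The product converges because $\theta>1$, and it does not depend on $m$. The claim follows, since $|\T_m|=2p+\beta^p\sum_{\bz}2^{|\mathbf r(\bz)|}$.

\textbf{Step 2: error.} Let $\|f\|_{H^s(Q)}\le1$, $h=2^{-m}$ and $g=Lf^{1/h}$. Take $v$ from Lemma~\ref{lem:dual}(b), so that $\Err(f^{1/h},\T_m)=\langle g,v\rangle$. If $|\bi|\ge\theta|\bk|$, every cube in Lemma~\ref{lem:dec}(b) is marked by $\bk$. Its $\bk$-boxes are then unions of leaves, and so $T_{\bk,\bi}v=0$.

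The remaining terms have $|\bi|<\theta|\bk|$, and in particular $\bk\ne\mathbf 0$. Apply Lemma~\ref{lem:dec}(c) with $S=\{j:k_j>0\}$, which is non-empty. By \eqref{eq:smooth},
\[
h^{p\beta+|S|}\|\partial_Sg\|\le Ch^{\min(s,\,p\beta+|S|)}\le Ch^{\min(s,s_*)} .
\]
Since $\beta\theta-(\beta+1)=-1/2$, we obtain
\[
\langle g,v\rangle\le Ch^{\min(s,s_*)}\sum_{\bk\ne\mathbf 0}\ \sum_{|\bi|<\theta|\bk|}2^{\beta|\bi|-(\beta+1)|\bk|}
\le Ch^{\min(s,s_*)}\sum_{\bk\ne\mathbf 0}|\bk|^p\,2^{-|\bk|/2}.
\]
The last series converges. Adding $\|f-f^{1/h}\|_Q\le Ch^s$ completes the proof. \qed

\subsection{End of the proof of Theorem~\ref{thm:ens}}\label{app:ens}
The lower bounds are Proposition~\ref{prop:lower}(iii). Since Sobolev balls are nested, it suffices to prove the upper bound for $s<p(\beta+1)$. Fix $\rho$ with $s/(\beta+1)<\rho<p$ and an integer $N\ge0$. For $0\le r\le N$ and $\bk\in\N^p$, put
\[
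\tau=\rho(N-r),\qquad x=\sum_j(k_j-r)_+,\qquad y=\sum_j(r-k_j)_+ ,
\]
so that $|\bk|=pr+x-y$. Given $r,x,y$, there are at most $C(1+x+y)^p$ such $\bk$. Whenever $x\le\tau+y/\theta$ for some $r$, include in the ensemble the tree that divides $\Omega$ into its $\bk$-boxes. It has at most $C2^{|\bk|}$ leaves. As $\theta>1$ and $\rho<p$, the total number of leaves is at most
\[
C\sum_{r\le N}(1+\tau)^p\,2^{pr+\tau}\le C2^{pN}.
\]

Let $\|f\|_{H^s(Q)}\le1$ and take $v$ from Lemma~\ref{lem:dual}(b) for $f^{2^N}$. Write $Lf^{2^N}=\sum_{r\le N}g_r$, with $g_0=Lf^1$ and $g_r=L(f^{2^r}-f^{2^{r-1}})$. Use Lemma~\ref{lem:dec} with $m=0$, where only $\bi=\mathbf 0$ occurs. For the included $\bk$, $T_{\bk,\mathbf 0}v=0$. For the others, part (c) with $S=\{j:k_j>r\}$ and \eqref{eq:smooth} give
\[
|\langle g_r,T_{\bk,\mathbf 0}v\rangle|\le C2^{-rs-(\beta+1)x+\beta y}.
\]
We sum over $x>\tau+y/\theta$, then over $y$ using $(\beta+1)/\theta>\beta$, and then over $r$ using $(\beta+1)\rho>s$. The error is at most
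\[
C2^{-Ns}+C\sum_{r\le N}(1+\tau)^p\,2^{-rs-(\beta+1)\tau}\le C2^{-Ns}.
\]
Choosing $N$ with $2^{pN}\asymp K$ as in Theorem~\ref{thm:best} finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
Let $\|f\|_{H^s(Q)}\le1$ with $\Err(f,\T)>0$, and let $u$ be its normalized residual. As in Lemma~\ref{lem:dual}, $\Err(f,\T)=\langle f,u\rangle$ and $\phi_{\bs}*u$ is balanced. We have $\phi_{\bs}*u=\phi_{\bs}G$, where
\[
G(\bt)=\int_Qe^{\sum_jt_jx_j/\sigma_j^2}\,\zeta(\bx)u(\bx)\,d\bx,\qquad\zeta(\bx)=e^{-\sum_jx_j^2/(2\sigma_j^2)} .
\]
So $G$ has a zero in every leaf. Let $B_r$ be the Euclidean ball of radius $r$ about the origin. For small $h$, every point of $B_1$ is within distance $h$ of a zero of $G$.

Let $m=\lfloor1/(120h)\rfloor$ and let $q$ be the Taylor polynomial of $G$ of degree $m$ at the origin. Then $|G-q|\le C^m/m!$ on $B_1$. Put $\tilde q=(1-|\bt|^2)^mq$ and $A=\max_{B_1}|\tilde q|=|\tilde q(\bt_0)|$. Chebyshev's growth inequality on lines through the origin gives
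\[
\max_{B_1}|q|\le4^m\max_{B_{1/2}}|q|\le(16/3)^mA .
\]
If $A>0$, this forces $1-|\bt_0|^2\ge3/16$, so $|\bt_0|\le0.91$. Since $\tilde q$ has degree at most $3m$, Bernstein's inequality on segments gives $|\nabla\tilde q|\le60mA$ on $B_{0.95}$. At a zero $\bt_1$ of $G$ within distance $h$ of $\bt_0$, we thus have $A/2\le|\tilde q(\bt_1)|\le|q(\bt_1)|\le C^m/m!$. Hence $\max_{B_1}|q|\le C^m/m!$.

The coefficients of a polynomial of degree at most $m$ are bounded by $C^m$ times its $L^2$ norm on a fixed cube, as one sees by expanding in Legendre polynomials. The coefficient of $\bt^\nu$ in $q$ is $\bs^{-2\nu}\langle\bx^\nu\zeta,u\rangle/\nu!$. It follows that
\[
|\langle\bx^\nu\zeta,u\rangle|\le C^m\nu!/m!\le C^m/\lceil m/2\rceil!\qquad\text{for }|\nu|\le m/2 .
\]
By the Jackson inequality in Sobolev spaces \cite{canuto}, there is a polynomial $P$ of total degree at most $m/2$ with $\|f/\zeta-P\|_Q\le Cm^{-s}$. Its coefficients are bounded by $C^m$. Therefore
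\[
\Err(f,\T)=\langle f-\zeta P,u\rangle+\langle\zeta P,u\rangle\le Cm^{-s}+C^m/\lceil m/2\rceil!\le Ch^s ,
\]
as claimed. \qed

\end{document}
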